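# Proving Convexity of Injection Region of Merge-Then-Split Gas Networks via One Pressure Sweep

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Nie, Turitsyn, and Blumsack proved that a steady state gas network with ideal compressors has a convex injection region under three conditions: the network is a tree with no splitting node upstream of a merging node, the flow directions are fixed, and all nodes share one pressure range. Their argument rests on linear programming duality. This paper gives a short direct proof under the same conditions, for any number of compressors. It first describes every pipeline and compressor by the same two inequalities. Dropping one of them leaves a convex system. Then, one sweep over the tree restores the dropped inequality without changing any flow, by taking a maximum at each downstream node and a minimum at each upstream node. The proof uses no external result, and it also describes the region exactly by linear and convex quadratic constraints.**

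***Index Terms*—Natural gas network, injection region, loadability region, convexity, exact relaxation**

## I. INTRODUCTION

Operators of gas pipelines, and of the power plants they supply, need to know which load profiles can be delivered. When these profiles form a convex set, a few feasible profiles certify their entire convex hull. Wu, Nie, Turitsyn, and Blumsack [1] built a fast screening method on this fact. Its foundation is their theorem that the injection region is convex for a tree that never splits upstream of a merge, provided that the compressors are ideal, the flow directions are fixed, and the pressure ranges are identical.

The proof in [1, Appendix A] cuts the network at a compressor and writes pressure feasibility as a linear program. It dualizes this program, reformulates the dual several times, and bounds the dual objective with a pressure profile tailored to each dual point. Strong duality finishes the argument. The details are written for one compressor, and several compressors are said to follow in the same way. [2] stated an analogue for water networks and referred to [1] for the details. We know of no other proof of the theorem.

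Other works examined feasible sets in related settings. For example, [3] characterized feasible loads algebraically in networks with a single entry; [4] gave sufficient conditions for star-shapedness and convexity in passive and active networks; [5] studied the geometry of feasible nominations and bookings. Recently, [6] obtained star-shapedness on any connected network whose pressure ranges share a positive value.

Several ingredients of our proof have earlier sources. [7] treated a pipeline as a branch with unit compression ratio and, for given flows on a tree, obtained a convex program by dropping the lower bound on the ratio. We drop the same bound. Conic relaxations of the Weymouth equation were used in [8], and [9] proved one exact for a gas flow problem with given injections under network conditions. Correcting a relaxed solution along a tree is a familiar device in power systems [10]. Finally, the last step of the proof in [1] already compares propagated pressures with an average of two feasible profiles. There the propagation starts at the sources, is revised at each merging node, and serves to bound the dual objective.

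In this paper we start in the middle of the tree instead. The propagation then needs no revision and yields a feasible operating point by itself. Under the three conditions of [1], the contributions are the following.

1. It proves the convexity theorem for any number of ideal compressors by one induction with two cases, without duality or network splitting.
2. It shows that a convex relaxation has exactly the same injections as the original model, and recovers feasible pressures in one visit per node.

Section II recalls the model, and Section III gives all branches a common form. Section IV states the theorem and proves two short lemmas. Section V presents two examples, and Section VI concludes. Appendix A contains the sweep.

## II. NATURAL GAS NETWORK MODEL

We use the model of [1]. The network is a finite directed graph $\mathcal G(\mathcal V,\mathcal E)$ whose branches are pipelines and compressors. The inlet and outlet of each compressor count as nodes. Branch $(i,j)$ points in the flow direction, from $i$ to $j$.

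If a directed path leads from $u$ to $v\ne u$, then $u$ is *upstream* of $v$ and $v$ is *downstream* of $u$. A node is *merging* if at least two branches enter it, *splitting* if at least two leave it, and a *sink* if none leaves it. A node may be both merging and splitting.

### A. Pipelines and Mass Balance

Let $P_v$ be the squared pressure at node $v$, and $\psi_{i,j}$ the flow on branch $(i,j)$. With its flow direction fixed, a pipeline obeys the Weymouth equation

$$\lambda_{i,j}(P_i-P_j)=\psi_{i,j}^2, \tag{1}$$

where $\lambda_{i,j}>0$. With $\mathbf C$ the branch-node incidence matrix and $\phi$ the vector of node injections, the flows satisfy

$$\mathbf C^T\psi=\phi,\qquad \psi\ge 0. \tag{2}$$

### B. Ideal Compressors and Pressure Limits

An ideal compressor consumes no gas and has an adjustable ratio $K_{i,j}$:

$$P_j=K_{i,j}P_i,\qquad 1\le K_{i,j}\le K_{i,j,max}. \tag{3}$$

Every node has pressure limits

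$$P_{v,min}\le P_v\le P_{v,max}, \tag{4}$$

where $P_{v,min}\ge0$ because $P_v$ is a square.

## III. A COMMON MODEL FOR ALL BRANCHES

Give each branch a *drop* $d_{i,j}\ge0$ and a *gain* $\kappa_{i,j}\ge1$:

$$(d_{i,j},\kappa_{i,j}):=\begin{cases}(\psi_{i,j}^2/\lambda_{i,j},\ 1) & \text{for a pipeline,}\\ (0,\ K_{i,j,max}) & \text{for a compressor.}\end{cases} \tag{5}$$

For nonnegative pressures, both branch laws are equivalent to the pair

$$P_i\le P_j+d_{i,j}, \tag{6a}$$

$$P_j+d_{i,j}\le\kappa_{i,j}P_i. \tag{6b}$$

Indeed, on a pipeline (6) is the equality (1). On a compressor it reads $P_i\le P_j\le K_{i,j,max}P_i$. This follows from (3), and it gives (3) with $K_{i,j}=P_j/P_i$, or with $K_{i,j}=1$ if $P_i=0$.

## IV. CONVEXITY OF THE INJECTION REGION

### A. Injection Region and Its Relaxation

Call $(\phi,\psi,P)$ *feasible* if it satisfies (2), (4), and (6). By Section III, the *injection region* of [1] is

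$$\mathcal J=\{\phi\mid(\phi,\psi,P)\text{ is feasible for some }\psi,P\}. \tag{7}$$

The *loadability region* $\mathcal L$ is the projection of $\mathcal J$ on the sink coordinates.

Let $\mathcal R$ be the set of triples that satisfy (2), (4), and (6b). Thus $\mathcal R$ omits only (6a) and contains every feasible triple.

### B. Convexity Theorem

The three conditions of [1] are as follows.

1. $\mathcal G$ is a tree in which no splitting node is upstream of a merging node.
2. The flow direction of each branch is fixed, as in (1) and (2).
3. All nodes have the same pressure range $[P_{min},P_{max}]$.

The idea is to show that omitting (6a) creates no new injections. Two lemmas prepare for this.

**Lemma 1.** *The set $\mathcal R$ is convex.*

*Proof of Lemma 1:* Constraints (2) and (4) are linear. In (6b), the left side is a convex function of $(\psi,P)$ and the right side is linear. ■

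**Lemma 2.** *Under Condition 1, there is a node $r$, called a hub, such that every other node is upstream or downstream of $r$.*

*Proof of Lemma 2:* Let $r$ be a splitting node with no splitting node upstream of it. If no node splits, let $r$ be a sink. In either case, no node upstream of $r$ splits and, by Condition 1, no node downstream of $r$ merges.

Follow the tree path from $r$ to any other node. If it starts along the flow, its first change of direction would be at a merging node downstream of $r$. If it starts against the flow, its first change would be at a splitting node upstream of $r$. Hence it never changes direction. ■

**Theorem 1.** *For a network with any number of ideal compressors, under Conditions 1, 2, and 3,*

$$\mathcal J=\{\phi\mid(\phi,\psi,Q)\in\mathcal R\text{ for some }\psi,Q\}. \tag{8}$$

*In particular, $\mathcal J$ is convex.*

Appendix A proves Theorem 1 by one sweep from the hub. The convexity statement is Theorem 1 of [1] for one compressor, and Corollary 1 of [1] for several.

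**Corollary 1.** *Under the assumptions of Theorem 1, $\mathcal L$ is convex.*

This is Corollary 2 of [1], and it holds because $\mathcal L$ is a projection of $\mathcal J$. Linear restrictions on $\phi$ may also be imposed before projecting, since they intersect $\mathcal J$ with a convex set. Examples are supply limits, fixed loads, and zero injection at compressor terminals.

## V. EXAMPLES

### A. Modified Belgian Network

In the test system of [1, Table III], node 11 is the only splitting node and is the hub. Nodes 1–10, 21, and 22 are upstream of it. Nodes 12–20, 23, and 24 are downstream of it. Each side contains one compressor. By (8), the linear objectives in the polytope algorithm of [1] can be maximized over $\mathcal R$, so each of these subproblems is a convex program.

### B. A Tree Without a Hub

As noted in [1], convexity can fail without the three conditions. The following tree violates only Condition 1. Take pipelines $(1,2)$, $(3,2)$, and $(3,4)$, all with $\lambda=1$, and the pressure range $[1,26]$. The flows $(5,5,5)$ and $(4,0,3)$ are feasible, with $P=(26,1,26,1)$ and $P=(26,10,10,1)$, respectively. On a tree the injections determine the flows, so the midpoint injection forces the flow $(4.5,2.5,4)$. This would require

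$$P_1-P_4=4.5^2-2.5^2+4^2=30>25.$$

Hence the injection region of this tree is not convex.

## VI. CONCLUSION

This paper reproves the convexity theorem of [1] for gas trees with no split upstream of a merge, ideal compressors, fixed flow directions, and a common pressure range. Each condition has one task. The topology supplies a hub. The fixed directions make the drops nonnegative and convex in the flows. The common range lets a pressure bound pass from a node to its neighbor. Networks with cycles, unequal pressure ranges, or compressor fuel consumption are not covered.

## REFERENCES

[1] D. Wu, T. Nie, K. Turitsyn, and S. Blumsack, "Estimating loadability region of natural gas system via monotone inner polytope sequence," *IEEE Transactions on Control of Network Systems*, vol. 7, no. 2, pp. 660–672, 2020.

[2] M. Goodarzi, D. Wu, and Q. Li, "Fast security evaluation for operation of water distribution systems against extreme conditions," arXiv:2103.02146, 2021.

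[3] C. Gotzes, H. Heitsch, R. Henrion, and R. Schultz, "On the quantification of nomination feasibility in stationary gas networks with random load," *Mathematical Methods of Operations Research*, vol. 84, pp. 427–457, 2016.

[4] M. Gugat, R. Schultz, and M. Schuster, "Convexity and starshapedness of feasible sets in stationary flow networks," *Networks and Heterogeneous Media*, vol. 15, no. 2, pp. 171–195, 2020.

[5] L. Schewe, M. Schmidt, and J. Thürauf, "Structural properties of feasible bookings in the European entry-exit gas market system," *4OR*, vol. 18, pp. 197–218, 2020.

[6] S. Misra, M. Vuffray, A. Zlotnik, and A. M. Rudkevich, "General revenue adequacy conditions for energy transport networks," arXiv:2605.21620, 2026.

[7] S. Misra, M. W. Fisher, S. Backhaus, R. Bent, M. Chertkov, and F. Pan, "Optimal compression in natural gas networks: A geometric programming approach," arXiv:1312.2668, 2013.

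[8] C. Borraz-Sánchez, R. Bent, S. Backhaus, H. Hijazi, and P. Van Hentenryck, "Convex relaxations for gas expansion planning," arXiv:1506.07214, 2015.

[9] M. K. Singh and V. Kekatos, "Natural gas flow solvers using convex relaxation," arXiv:1906.01711, 2019.

[10] L. Gan, N. Li, U. Topcu, and S. H. Low, "Exact convex relaxation of optimal power flow in radial networks," *IEEE Transactions on Automatic Control*, vol. 60, no. 1, pp. 72–87, 2015.

## APPENDIX A: PROOF BY ONE SWEEP

*Proof of Theorem 1:* Every feasible triple lies in $\mathcal R$, which gives one inclusion in (8). For the other, take $(\phi,\psi,Q)\in\mathcal R$. We keep $\phi$ and $\psi$, and hence all drops, and construct feasible pressures $P$.

Let $r$ be a hub and set $P_r:=Q_r$. Move outward from $r$. Each branch $(i,j)$ is crossed exactly once and assigns a pressure to one new node:

$$P_j:=\max\{P_i-d_{i,j},\ Q_j\}\quad\text{on the downstream side}, \tag{9a}$$

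$$P_i:=\min\{P_j+d_{i,j},\ Q_i\}\quad\text{on the upstream side}. \tag{9b}$$

Either rule gives (6a) at once. We show by induction that (6b) holds on each crossed branch and that

$$Q_v\le P_v\le P_{max}\quad\text{at } r \text{ and downstream of } r, \tag{10a}$$

$$P_{min}\le P_v\le Q_v\quad\text{at } r \text{ and upstream of } r. \tag{10b}$$

Both statements hold at $r$. Write $d,\kappa$ for $d_{i,j},\kappa_{i,j}$, and recall that $d\ge0$, $\kappa\ge1$, and $Q_j+d\le\kappa Q_i$.

1. *Downstream.* Suppose (10a) holds at $i$. Both entries in (9a) are at most $P_{max}$, so (10a) holds at $j$. Since $P_i\ge Q_i\ge0$,
$$P_j+d=\max\{P_i,\ Q_j+d\}\le\max\{P_i,\ \kappa Q_i\}\le\kappa P_i.$$

2. *Upstream.* Suppose (10b) holds at $j$. Both entries in (9b) are at least $P_{min}$, so (10b) holds at $i$. Since $0\le P_j\le Q_j$,
$$\kappa P_i=\min\{\kappa(P_j+d),\ \kappa Q_i\}\ge\min\{P_j+d,\ Q_j+d\}=P_j+d.$$

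Thus (6) holds on every branch. As $Q$ satisfies (4), so does $P$ by (10). Therefore $(\phi,\psi,P)$ is feasible, which proves (8). By Lemma 1, $\mathcal J$ is the projection of a convex set and is convex. ■
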